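# Optimal precision of observer-based correct-by-design controllers for linear Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing observer-based refinements of correct-by-design controllers use linear interfaces and bound the expected output deviation by second moments. We study the best precision over all internally stabilising sensor-based interfaces, for stabilisable LTI models of order $n$ with Gaussian noise and a steady-state Kalman filter. Polynomial corrections to the linear interface approach this optimum. The largest possible improvement over linear interfaces is a factor of order exactly $\sqrt{n/\log n}$, with constants independent of the numbers of inputs, sensors and outputs. In a case study with one input and one performance output, an explicit interface attains this order.

## 1 Introduction

A controller that is correct by design for a noise-free model must eventually run on a system with disturbances and imperfect sensors. An interface connects the two, and its precision determines how much of the original guarantee survives.

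Haesaert, Van den Hof and Abate [1] construct such an interface from an observer and a linear gain. Their main result [1, Theorem 6] is an approximate bisimulation in the metric $\mathbb E|z-\bar z|$, with a precision that LQG design minimises. However, LQG design is optimal for the mean square, whereas this metric is a first moment. This leaves open how much precision is lost.

#### Contributions

We work with Gaussian noise and a Kalman filter in steady state (Assumption 1). The bound in [1] also covers other noise laws and initial conditions, for which we make no claim.

- Theorem 1 replaces the certificate of [1] by certificates whose infimum is optimal over all internally stabilising interfaces. For a scalar performance output, it determines exactly when this infimum is below that of linear interfaces.
- Theorem 2, the main result, shows that the largest improvement among models of order $n$ is $\Theta(\sqrt{n/\log n})$. This holds both against the certificate of [1] and against the true precision of all linear interfaces, including time-varying ones.

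#### Related work

Interfaces were introduced in [2], and approximate bisimulation in moment metrics is used in [3]. The closest recent result is due to Stamouli, Tsiamis and Pappas [4]. They bound the same expected distance between two different partially observed systems, also with Gaussian noise and steady-state filters. Their interface for linear models is linear and their certificate is quadratic, so Theorem 2 also improves on their construction in the present setting. Probabilistic tubes [5, 6] give tail bounds for a prescribed feedback.

Nonlinear feedback for expected absolute errors is studied in [7, 8]. Convex design over nonlinear functions of the noise appears in [7, 9], and Theorem 1(i)–(ii) adapts that idea to a bound uniform in time. We know of no earlier result on how the advantage of nonlinear feedback in this metric grows with the model order.

Our converse uses an analytic partition of unity in the manner of Bourgain and Kislyakov [10, 11], and is motivated by Pekarskii's inequalities for rational functions [12]. The case study uses classical Riesz products [13].

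#### Structure of the article

Sections 2 and 3 fix the notation and the problem. Section 4 introduces the nonlinear interfaces, and Section 5 bounds what they can gain. Section 6 shows that this bound is sharp.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or operator norm, and $|\cdot|_F$ for the Frobenius norm. The symbol $\lesssim$ hides an absolute constant.

A square-summable sequence $(f_t)_{t\ge0}$ of vectors or matrices is identified with $\sum_t f_t\zeta^t$ in the Hardy space $\mathcal H^2$. We put
$$\|f\|^2=\sum_t|f_t|_F^2,\qquad \|f\|_1=\sum_t|f_t|,\qquad \|f\|_\infty=\sup_t|f_t|.$$
Integrals without limits are over the unit circle with normalised measure, and $\|\cdot\|$ also denotes the $L^2$ norm there. The projection of $L^2$ onto $\mathcal H^2$ is $\Pi_+$. The backward shift is $(Sf)_t=f_{t+1}$.

### 2.2 Two known results

**Fact A** (Beurling–Lax–Potapov; see [14, Ch. 2]). An $S$-invariant subspace of $\mathcal H^2(\mathbb C^q)$ of finite dimension $k$ equals $\mathcal H^2\ominus\Theta\mathcal H^2$, where
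$$\Theta=\prod_{i=1}^k(I-P_i+\beta_iP_i),\qquad \beta_i(\zeta)=\frac{\zeta-\lambda_i}{1-\bar\lambda_i\zeta}.$$
Here $|\lambda_i|<1$ and the $P_i$ are rank-one orthogonal projections. In particular, $\Theta$ is unitary on the circle.

**Fact B** (matrix Chernoff bound [15]). Let $Z_c$ be finitely many independent positive semidefinite $q\times q$ matrices, with $|Z_c|\le M$ and $|\sum_c\mathbb EZ_c|\le a$. Then
$$\mathbb P\Big(\Big|\sum_cZ_c\Big|\ge e^2a\Big)\le q\,e^{-e^2a/M}.$$

## 3 Problem statement

Consider the model
$$\mathbf M:\qquad x_{t+1}=Ax_t+Bu_t+Fw_{1,t},\qquad y_t=Cx_t+Ew_{2,t},\qquad z_t=Hx_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $z_t\in\mathbb R^q$. Its noise-free version, composed with a correct-by-design controller, is denoted by $\bar{\mathbf M}_{\mathbf C}$. It produces a trajectory $\bar x_{t+1}=A\bar x_t+B\bar u_t$ with output $\bar z_t=H\bar x_t$.

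**Assumption 1.** The pairs $(A,B)$ and $(A,F)$ are stabilisable, $(A,C)$ is detectable, and $EE^T\succ0$. The noise vectors are independent standard Gaussians. The initial state is independent of them and has law $\mathcal N(\bar x_0,P)$, where $P$ is the steady-state error covariance of the Kalman predictor.

### 3.1 State-of-the-art interfaces

The design in [1] is
$$\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C\hat x_t),\qquad u_t=\bar u_t+K(\bar x_t-\hat x_t),$$
with $\hat x_0=\bar x_0$ and with $A-BK$ and $A-LC$ stable. Its certified precision is $\sqrt{\operatorname{tr}([H\ H]Q[H\ H]^T)}$, where
$$Q\succeq\operatorname{diag}(0,P),\qquad Q\succeq\mathcal AQ\mathcal A^T+\mathcal B\mathcal B^T,\tag{1}$$
$$\mathcal A=\begin{bmatrix}A-BK&LC\\0&A-LC\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}0&LE\\F&-LE\end{bmatrix}.$$
This number bounds the root-mean-square deviation at every time. Let $\varepsilon_{\rm LQ}$ be its infimum over $K$, $L$ and $Q$.

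### 3.2 Optimal precision

**Definition 1.** A *sensor-based interface* $\mathcal F$ selects $u_t$ measurably from $y_0,\dots,y_{t-1}$, the nominal trajectory and an independent random seed. It is *admissible*, or internally stabilising, if $\sup_t\mathbb E(|x_t-\bar x_t|+|u_t-\bar u_t|)<\infty$. Its *precision* is
$$\varepsilon(\mathcal F)=\sup_{t\ge0}\mathbb E|z_t-\bar z_t|.$$

In the embedding of [1, 3], states are random variables, and the two closed loops are related by pairing their states at equal times. They are $\varepsilon$-approximately bisimilar exactly when $\varepsilon\ge\varepsilon(\mathcal F)$.

Let $\varepsilon_*$ be the infimum of $\varepsilon(\mathcal F)$ over admissible interfaces. Let $\varepsilon_{\rm lin}$ be the infimum over admissible *linear* interfaces, meaning deterministic and affine in past measurements, with arbitrary time dependence. We seek interfaces that approach $\varepsilon_*$, and the largest possible gap between $\varepsilon_*$ and these two benchmarks.

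## 4 Observer-based synthesis with nonlinear interfaces

From now on $L$ is the Kalman gain, and $K$ is any fixed gain with $A_K=A-BK$ stable. Define
$$d_t=\hat x_t-\bar x_t,\qquad e_t=x_t-\hat x_t,\qquad v_t=u_t-\bar u_t+Kd_t,$$
$$\nu_{t+1}=(CPC^T+EE^T)^{-1/2}(y_t-C\hat x_t),\qquad \Lambda=L(CPC^T+EE^T)^{1/2}.$$
Under every interface,
$$d_{t+1}=A_Kd_t+Bv_t+\Lambda\nu_{t+1},\qquad d_0=0,\qquad z_t-\bar z_t=H(d_t+e_t).\tag{2}$$
The innovations $\nu_t$ are independent standard Gaussians. Let $\mathcal Y_t$ be generated by the seed and $\nu_1,\dots,\nu_t$. Then $e_t\sim\mathcal N(0,P)$ is independent of $\mathcal Y_t$. Admissible interfaces correspond to adapted sequences $v$ with $\sup_t\mathbb E|v_t|<\infty$.

### 4.1 The part of the response that no interface can cancel

Let $Ox=(HA_K^tx)_{t\ge0}$. Let $\mathcal V\subset\mathcal H^2(\mathbb C^q)$ be the closed span of the columns of $OB$ delayed by one or more steps. Put
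$$\mathcal K=(O\mathbb C^n+\mathcal V)\ominus\mathcal V.$$
Let $\ell$ be the columnwise projection of $O\Lambda$ onto $\mathcal K$, and let $J=\|\ell\|^2$. Thus $\ell$ is real, and $J$ is the infimal output energy, summed over the columns of $\Lambda$ as initial states. For $f\in\mathcal K$, define $\Gamma f=\Pi_+(\ell^*f)$. This map commutes with $S$.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(i) The space $\mathcal K$ is $S$-invariant and has dimension at most $n$. For an admissible interface, put $\mu_t=Hd_t$. For $s\ge1$, almost surely and for all $f\in\mathcal K$,*
$$\sum_{t\ge0}f_t^*\mu_{s+t}=I_s(f)+\sum_{t\ge0}(\Gamma f)_t^*\nu_{s+t},\tag{3}$$
*where $I_s$ is a conjugate-linear functional with integrable, $\mathcal Y_{s-1}$-measurable coefficients.*

*(ii) We have $\varepsilon_{\rm LQ}^2=\operatorname{tr}(HPH^T)+J$ and $\sqrt{2/\pi}\,\varepsilon_{\rm LQ}\le\varepsilon_{\rm lin}\le\varepsilon_{\rm LQ}$. The first inequality is an equality if $q=1$.*

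**Proof.** (i) Both $O\mathbb C^n+\mathcal V$ and $\mathcal V^\perp$ are closed and $S$-invariant, and $\mathcal K$ is their intersection. Its dimension is at most $n$. Since $S^t\to0$ on this space, its elements decay exponentially.

By (2), the sequence $(\mu_{s+t})_t$ is the sum of $O(A_Kd_{s-1}+Bv_{s-1})$, delayed input responses, and delayed innovation responses. Pair it with $f$; the series converge absolutely in mean. The first term gives $I_s(f)$. The input responses lie in $\mathcal V$ and contribute zero. The innovation $\nu_{s+t}$ is paired with $S^tf\in\mathcal K$, so $O\Lambda$ may be replaced by $\ell$. This gives (3).

(ii) Under an admissible linear interface, $\mu$ is Gaussian and bounded in mean square. Let $\lambda_t=\sum_{s=1}^t\ell_{t-s}\nu_s$, so that $\mathbb E\lambda_t=0$ and $\mathbb E|\lambda_t|^2\le J$. Summing (3) with $f=\ell\nu_s$ gives
$$\sum_{t\le T}\mathbb E\lambda_t^T\mu_t=TJ+O(1).$$
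By Cauchy–Schwarz, $\sup_t\operatorname{tr}\operatorname{Cov}(\mu_t)\ge J$. Hence $\varepsilon_{\rm LQ}^2\ge\operatorname{tr}(HPH^T)+J$.

Conversely, $Q=\operatorname{diag}(\Sigma,P)$ satisfies (1) when $\Sigma=A_K\Sigma A_K^T+\Lambda\Lambda^T$. Use the stabilising LQR gain for the stage cost $|Hd|^2+\delta(|d|^2+|u-\bar u|^2)$. Comparison with finitely supported sequences $v$ shows that $\limsup_{\delta\downarrow0}\operatorname{tr}(H\Sigma H^T)\le J$.

Finally, symmetry and Jensen's inequality give, for a Gaussian vector $X$,
$$\mathbb E|X|\ge\mathbb E|X-\mathbb EX|\ge\Big(\sum_i(\mathbb E|X_i-\mathbb EX_i|)^2\Big)^{1/2}=\sqrt{\tfrac2\pi\operatorname{tr}\operatorname{Cov}X}.\tag{4}$$
Equality holds for a centred scalar. This proves the claims on $\varepsilon_{\rm lin}$. ∎

### 4.2 Polynomial corrections

Extend $\nu$ to a two-sided i.i.d. sequence. For an odd $\mathbb R^m$-valued polynomial $\phi$ of $k$ innovations, put
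$$v_t^\phi=\phi(\nu_{t-k+1},\dots,\nu_t),\qquad d_t^\phi=\sum_{r\ge0}A_K^r\big(Bv^\phi_{t-1-r}+\Lambda\nu_{t-r}\big).$$
Define the interface
$$\mathcal F_\phi:\qquad u_t=\bar u_t+K(\bar x_t-\hat x_t)+\mathbb E[v_t^\phi\mid\nu_1,\dots,\nu_t].$$
The conditional expectation matters only during the first $k$ steps. The certificate is $\varepsilon_\phi=\mathbb E|H(d_0^\phi+e)|$, where $e\sim\mathcal N(0,P)$ is independent of $\nu$. It is convex in the coefficients of $\phi$.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(i) The interface $\mathcal F_\phi$ is admissible, and its closed loop is $\varepsilon_\phi$-approximately bisimilar to $\bar{\mathbf M}_{\mathbf C}$.*

*(ii) We have $\inf_{k,\phi}\varepsilon_\phi=\varepsilon_*$.*

*(iii) Let $q=1$, and suppose that $r_0=\min\{t\ge1:HA^{t-1}B\ne0\}$ is finite. Then $\varepsilon_*<\varepsilon_{\rm lin}$ if and only if*
$$J>\sum_{t<r_0}|HA^t\Lambda|^2.\tag{5}$$

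The right-hand side of (5) is the variance caused by the input delay alone. For a scalar output, linear interfaces are therefore optimal only when minimum-variance control reaches this delay bound.

**Proof.** The function $d\mapsto\mathbb E|H(d+e)|$ is convex and even.

(i) Since $\phi$ is odd, $\mathbb Ed_0^\phi=0$. Thus (2) gives $d_t=\mathbb E[d_t^\phi\mid\nu_1,\dots,\nu_t]$. Jensen's inequality and stationarity prove both claims.

(ii) Take an admissible interface of precision $\varepsilon$. By convexity, we may average out its seed and take the odd part of $v$. Then $v_s$ and $d_s$ are odd functions of $s$ innovations. Write $v_{s,t}$ and $d_{s,t}$ for their values at $(\nu_{t-s+1},\dots,\nu_t)$. Their averages $\tilde v_t$ and $\tilde d_t$ over $0\le s<k$ are stationary and satisfy
$$\tilde d_{t+1}=A_K\tilde d_t+B\tilde v_t+\Lambda\nu_{t+1}-d_{k,t+1}/k,\qquad \mathbb E|H(\tilde d_t+e)|\le\varepsilon.$$
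Since $A_K$ is stable and $\sup_k\mathbb E|d_k|<\infty$, the certificate of $\tilde v$ is at most $\varepsilon+O(1/k)$. The certificate is continuous in Gaussian $L^1$, where odd polynomials are dense among odd functions. Together with (i), this proves (ii).

(iii) Elements of $\mathcal V$ vanish before time $r_0$, so $\ell_t=HA^t\Lambda$ for $t<r_0$. Thus (5) means $S^{r_0}\ell\ne0$.

If (5) fails and $t\ge r_0$, then $z_t-\bar z_t$ is a $\mathcal Y_{t-r_0}$-measurable term plus an independent Gaussian of variance $\varepsilon_{\rm LQ}^2$. Hence $\varepsilon_*=\varepsilon_{\rm lin}$ by (4).

Suppose that (5) holds. Linear choices of $\phi$ approximate, in mean square, the output
$$Z=He+\sum_{t\ge0}\ell_t\nu_{-t},\qquad\text{for which }\mathbb E|Z|=\varepsilon_{\rm lin}.$$
For $t>r_0$ we have $|\langle S^t\ell,S^{r_0}\ell\rangle|<\|S^{r_0}\ell\|^2$, since equality would make $S^{r_0}\ell$ periodic. These inner products tend to zero.

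Let $a$ be a sufficiently long truncation of $S^{r_0}\ell$, scaled to norm one, and put $G_t=\sum_sa_s\nu_{t-s}$. The correlations $\varrho_t$ of $Z$ with $G_{-t}$ then satisfy $\sup_{t>r_0}|\varrho_t|<\varrho_{r_0}$.

Choose $b$ with $HA^{r_0-1}Bb\ne0$. Add $\delta b\,\mathrm{He}_i(G_t)$ to the correction, where $\mathrm{He}_i$ is the Hermite polynomial of odd degree $i$. The derivative of the expected absolute output at $\delta=0$ is
$$\mathbb E[\operatorname{sgn}(G_0)\mathrm{He}_i(G_0)]\sum_{t\ge r_0}HA_K^{t-1}Bb\,\varrho_t^{\,i}.$$
The first factor equals $\sqrt{2/\pi}\,\mathrm{He}_{i-1}(0)\ne0$. For large $i$, the term $t=r_0$ dominates the sum. A small $\delta$ of suitable sign therefore gives a value below $\varepsilon_{\rm lin}$. This strict inequality survives the approximation of $Z$. ∎

## 5 Quantification of the achievable accuracy

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

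*(i) Every model of order $n\ge2$ that satisfies Assumption 1 has*
$$\varepsilon_*\le\varepsilon_{\rm lin}\le\varepsilon_{\rm LQ}\le c_2\sqrt{\frac n{\log n}}\;\varepsilon_*.$$

*(ii) For every $n\ge3$, there is such a model with $m=q=1$, and an explicit admissible interface $\mathcal F$, for which*
$$\varepsilon_{\rm lin}\ge c_1\sqrt{\frac n{\log n}}\;\varepsilon(\mathcal F)>0.$$

The constants do not depend on stability margins, on the location of zeros, or on the noise covariances. Part (ii) is proved in Section 6.

To prove (i), we distribute $J$ over cells indexed by a time scale and a frequency, whose weights sum to $O(n)$. Any group of neighbouring cells carries energy $O(\log n)$. Outside few such groups, each cell carries at most a constant times its weight divided by $\log n$.

### 5.1 Normalisation

Fix an admissible interface with precision at most $\varepsilon$, where $\varepsilon>0$. Independence and symmetry of $e_t$ give $\mathbb E|\mu_t|\le\varepsilon$ and $\mathbb E|He_t|\le\varepsilon$. By (4), $\operatorname{tr}(HPH^T)\le\pi\varepsilon^2/2$. Only $J$ remains to be bounded.

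Take an independent copy $(\mu',\nu')$ of the closed loop, and replace $(\mu,\nu)$ by $(\mu+i\mu',\nu+i\nu')/\sqrt2$. Identity (3) persists, and $\nu_t$ is now a standard circular complex Gaussian vector. After dividing $H$ by $\sqrt2\,\varepsilon$, we must prove that
$$\sup_t\mathbb E|\mu_t|\le1\quad\Longrightarrow\quad J\lesssim n/\log n.\tag{6}$$

Restricting to the range of $H$ gives $q\le n$. Below, $n$ serves only as an upper bound on $q$ and $\dim\mathcal K$, so we may assume that it exceeds any given absolute constant. In this section, $y$ denotes a unit vector in $\mathbb C^q$.

For deterministic $f\in\mathcal K$, the Gaussian term in (3) is independent of $I_s(f)$. Hence
$$\|\Gamma f\|\lesssim\|f\|_1.\tag{7}$$

### 5.2 Decomposition into cells

Let $\Theta$ represent $\mathcal K$ as in Fact A. The columns of $\ell$ are orthogonal to $\Theta\mathcal H^2$, so $\psi=\bar\zeta\ell^*\Theta$ lies in $\mathcal H^2$, and $\|\psi\|^2=J$.

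On the circle, put
$$U_0=\Big(1+\sum_i\big(|\beta_i'|+|\beta_i''|^{1/2}\big)\Big)^{1/2}.$$
We have $\int|\beta_i'|=1$ and
$$\int|\beta_i''|^{1/2}\le\sqrt{2(1-|\lambda_i|^2)}\int|1-\bar\lambda_i\zeta|^{-3/2}\lesssim1.$$
Let $U$ be analytic, with boundary real part $U_0$ and with $U(0)$ real. Put $W=|U|^2$. Since $\|U\|^2\le2\|U_0\|^2$, and by the product rule for $\Theta''$,
$$W\ge1,\qquad\int W\lesssim n,\qquad|\Theta''|\le U_0^4\le W^2\ \text{ on the circle}.$$

For $\Phi\in\mathcal H^2$ with $q$ columns, define
$$\Xi[\Phi]=\Pi_+(\bar\zeta\Theta\Phi^*).$$
A scalar argument $\varphi$ stands for $\varphi I$. The columns of $\Xi[\Phi]$ are orthogonal to $\Theta\mathcal H^2$, so they lie in $\mathcal K$. For $|\omega|=1$,
$$\Gamma\Xi[\Phi]=\Pi_+(\psi\Phi^*),\qquad(S-\omega)\Xi[\Phi]=\Xi[(\zeta-\bar\omega)\Phi].\tag{8}$$

**Lemma 2.** *Let $\tau\ge1$, $\theta(t)=(1+t/\tau)^{-2}$ and $V=(1+W/\tau)^2$. Then*
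$$\|S^t\Xi[\Phi]\|\lesssim\theta(t)\|V\Phi\|,\qquad\|y^*S^t\Xi[\varphi]\|\lesssim\theta(t)\|V\varphi\|,\qquad|\Xi[\varphi]_t|\lesssim\theta(t)\int V|\varphi|.$$

**Proof.** For $t\le\tau$, use that $\Theta$ is unitary. For $t\ge1$, let $M_t(\varrho)$ be the Fourier coefficient of index $t-1$ of $\Theta''(\varrho\zeta)\Phi(\varrho\zeta)^*$. Termwise integration gives
$$\Xi[\Phi]_t=\sum_{r\ge0}\Theta_{t+r+1}\Phi_r^*=\int_0^12\varrho^t(1-\varrho^2)M_t(\varrho)\,d\varrho.$$
The function $|\Theta''|\,|\Phi|_F$ is the norm of an analytic tensor product, so it is subharmonic. Its $L^2$ norm on each circle is therefore at most $\|W^2\Phi\|$.

The weight $2\varrho^t(1-\varrho^2)$ decreases with $t$, and its integral is at most $4/t^2$. Parseval's identity and Minkowski's inequality give $\|S^t\Xi[\Phi]\|\le4t^{-2}\|W^2\Phi\|$. The other two bounds follow in the same way from the $L^2$ and $L^1$ means of $|\Theta''\varphi|$. ∎

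For integers $j\ge0$, define
$$\tau_j=e^j,\qquad D_j=\lceil\tau_j/n^2\rceil,\qquad\varphi_j=e^{-(2\log U-j)^2/2},\qquad\eta_j=e^{-(\log W-j)^2/4}.$$
Since $\operatorname{Re}U>0$, we have $|\operatorname{Im}(2\log U)|<\pi$. Consequently,
$$(1+W/\tau_j)^2|\varphi_j|\lesssim\eta_j\le1,\qquad\sum_j\tau_j\eta_j\lesssim W.\tag{9}$$

A *cell* is a pair $c=(j,\omega)$ with $\omega^{D_j}=1$. When one cell is under discussion, we write $\tau$, $D$ and $\theta$ for its parameters. Put
$$b_c(\zeta)=\Big(\frac1D\sum_{r=0}^{D-1}(\omega\zeta)^r\Big)^2.$$
On the circle, and with sums taken at fixed $j$,
$$\sum_\omega|b_c|=1,\qquad\max_\omega|b_c|\ge\frac4{\pi^2},\qquad|(\zeta-\bar\omega)b_c|\le\frac2D|b_c|^{1/2}.\tag{10}$$
The first relation is discrete Parseval, and the others follow by summing the geometric series. Define
$$\Xi^c=\Xi[\varphi_jb_c],\qquad g^c=\Gamma\Xi^c,\qquad k_c=\tau_j\int\eta_j|b_c|>0.$$
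We call $\|g^c\|^2$ the *energy* of the cell and $k_c$ its *weight*.

**Lemma 3.** *We have $\sum_ck_c\lesssim n$ and $J\lesssim\sum_c\|g^c\|^2\lesssim n^2$. Moreover, for $X=\Xi^c$ and for $X=D(S-\omega)\Xi^c$,*
$$|\Xi_t^c|\lesssim k_c\theta(t)/\tau,\tag{11}$$
$$\|S^tXy\|+\|y^*S^tX\|\lesssim\sqrt{k_c/\tau}\;\theta(t),\tag{12}$$
$$\|S^t\Gamma Xy\|\lesssim\sqrt{k_c}\;\theta(t)^{3/4}.\tag{13}$$

**Proof.** The bound on the weights follows from (9) and (10). Lemma 2 and (8)–(10) give (11) and (12).

Apply Cauchy–Schwarz and (12) on consecutive intervals of lengths $2^i(\tau+t)$, starting at $t$. This gives $\|S^tXy\|_1\lesssim\sqrt{k_c}\,\theta(t)^{3/4}$, and (7) yields (13). In particular, $\sum_c\|g^c\|^2\lesssim q\sum_ck_c\lesssim n^2$.

To bound $J$, let $\mathcal I_0=(-\infty,1]$ and $\mathcal I_j=[j,j+1]$ for $j\ge1$. The analytic functions
$$a_j=\frac1{\sqrt\pi\,\varphi_j}\int_{\mathcal I_j}e^{-(2\log U-r)^2}dr$$
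satisfy $\sum_ja_j\varphi_j=1$ and $|a_j|\lesssim\eta_j$; for $j=0$ this bound uses $W\ge1$.

Put $g^{(j)}=\Pi_+(\bar\varphi_j\psi)$. Then $\psi=\Pi_+\sum_j\bar a_jg^{(j)}$. Since $\sum_j|a_j|^2\lesssim1$, we obtain $J\lesssim\sum_j\|g^{(j)}\|^2$.

Next, $g^c=\Pi_+(\bar b_cg^{(j)})$. The negative-frequency part of $\bar b_cg^{(j)}$ depends only on the first $2D_j-2$ terms of $g^{(j)}$. Each of these has Frobenius norm at most $\|\varphi_j\|\sqrt J$. By (10),
$$\|g^{(j)}\|^2\lesssim\sum_\omega\|\bar b_cg^{(j)}\|^2\le\sum_\omega\|g^c\|^2+2n^{-2}\tau_j\|\varphi_j\|^2J.$$
By (9), the last terms sum to $O(J/n)$, which can be absorbed into the left-hand side. ∎

### 5.3 Neighbouring cells

A *group* is a set of cells with a common $j$ and with $|\omega-\omega_0|\le n^{11}/D_j$, for some $\omega_0$ on the circle.

**Lemma 4.** *The total energy $\mathcal E$ of a group satisfies $\mathcal E\lesssim\log n$.*

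**Proof.** Assume $\mathcal E>0$. Summing over the group, put
$$\Phi=\mathcal E^{-1/2}\sum_c\varphi_jb_cg^c,\qquad h=\Xi[\Phi],\qquad M=\sum_th_t^*\ell_t.$$
By (9), (10) and pointwise Cauchy–Schwarz, $\|V\Phi\|\lesssim1$ and $\|V(\zeta-\bar\omega_0)\Phi\|\lesssim n^{13}/\tau$. Thus
$$\|S^th\|\lesssim\theta(t),\qquad\|S^t(S-\omega_0)h\|\lesssim n^{13}\theta(t)/\tau.\tag{14}$$
By (8), $\operatorname{tr}M=\sqrt{\mathcal E}$. Also, $|\operatorname{tr}M|+|M|_F\lesssim\sqrt J\lesssim n$.

Given a threshold $R_0$, define random elements of $\mathcal K$ by
$$Y^0=0,\qquad Y^s=SY^{s-1}+\chi_sh\nu_s.$$
Here $\chi_s$ is the indicator that both $\|Y^{s-1}\|_\infty\le R_0$ and $\|h\nu_s\|_\infty\le R_0$. By induction, $\|Y^s\|_\infty\le2R_0$ surely.

We first show that $\chi_s$ is rarely zero. It is even in $\nu_s$, so for every vector $a$,
$$\mathbb E\big[e^{\chi_s\operatorname{Re}a^*\nu_s}\mid\nu_1,\dots,\nu_{s-1}\big]\le\mathbb E\cosh(\operatorname{Re}a^*\nu_s)=e^{|a|^2/4}.$$
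Let $\kappa=\log n$. The sub-Gaussian moment bound in each coordinate, followed by Minkowski's inequality, gives for deterministic matrices $N_r$
$$\Big(\mathbb E\Big|\sum_r\chi_rN_r\nu_r\Big|^\kappa\Big)^{1/\kappa}\lesssim\sqrt\kappa\Big(\sum_r|N_r|_F^2\Big)^{1/2}.\tag{15}$$

Divide the time axis into intervals of length $\delta=\lceil\tau/n^{13}\rceil$. On the interval starting at $i\delta$, the maximum of $|Y^s_t|$ is at most $|Y^s_{i\delta}|$ plus $\delta-1$ increments $|Y^s_{t+1}-\omega_0Y^s_t|$. By (14) and (15), this maximum has $L^\kappa$ norm $O(\sqrt\kappa\,\theta(i\delta))$. Since $\sum_i\theta(i\delta)^\kappa\le1+n^{13}$, it follows that
$$\big(\mathbb E\|Y^s\|_\infty^\kappa\big)^{1/\kappa}\lesssim\sqrt{\log n},$$
uniformly in $s$ and $R_0$. The same bound holds for $h\nu_s$. By Markov's inequality, we can choose $R_0\lesssim\sqrt{\log n}$ so that $\mathbb P(\chi_s=0)\le2n^{-2}$ for all $s$.

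Now apply (3) with the bounded element $f=\chi_sh\nu_s$, and take expectations. The term $I_s(f)$ vanishes by oddness in $\nu_s$. The later innovations vanish by independence. The remaining term satisfies
$$\operatorname{Re}\mathbb E[\chi_s\nu_s^*M\nu_s]\ge\sqrt{\mathcal E}-O(1),$$
by Cauchy–Schwarz and $\mathbb E|\nu_s^*M\nu_s|^2=|\operatorname{tr}M|^2+|M|_F^2\lesssim n^2$.

Summed over $1\le s\le T$, the left-hand sides of (3) equal
$$\sum_{t=1}^T(Y_0^t)^*\mu_t+\sum_{t\ge1}(Y_t^T)^*\mu_{T+t}.$$
All norms on $\mathcal K$ are equivalent, so the expected modulus is at most $2R_0T$ plus a term independent of $T$. Letting $T\to\infty$ gives $\sqrt{\mathcal E}\le2R_0+O(1)$. ∎

### 5.4 Separated cells

Two cells are *separated* if $|j-j'|\ge24\log n$, or if $j=j'$ and $|\omega-\omega'|>n^{11}/D_j$.

**Lemma 5.** *There is an absolute constant $c_0$ with the following property. Among any $N=\lceil\sqrt n\rceil$ pairwise separated cells with weights $k_c\le\log^2n$, at least one satisfies $\|g^c\|^2\le c_0k_c/\log n$.*

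The proof tests each cell only on unusually large innovations. These occur almost independently across cells, so the sum of the tests can be kept bounded.

**Proof.** Divide $\Xi^c$ and $g^c$ by $\sqrt{k_c}$. Then (12) and (13) hold with $k_c$ replaced by $1$, and (11) becomes
$$|\Xi^c_t|\lesssim(\log n)\,\theta(t)/\tau.\tag{16}$$
Let $\gamma=\min_c\|g^c\|$. We must show that $\gamma^2\lesssim1/\log n$, so assume $\gamma^2\ge1/\log n$.

*Step 1: near-orthogonality.* Let $a=S^tg^cy$ for some $t\ge0$. By (13), using dyadic Cauchy–Schwarz for the second bound,
$$\|a\|\lesssim1,\qquad\|a\|_1\lesssim\sqrt\tau,\qquad\|(S-\omega)a\|\lesssim1/D.$$
Moreover,
$$|a_r|^2=\|S^ra\|^2-\|S^{r+1}a\|^2\le2\|a\|\,\|(S-\omega)a\|\lesssim1/D.$$
Let $a'$ be such a sequence for another of the $N$ cells. If $j'\ge j+24\log n$, then
$$|\langle a,a'\rangle|\le\|a\|_1\|a'\|_\infty\lesssim n\sqrt{\tau/\tau'}\le n^{-11}.$$
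If $j'=j$, then $\langle Sa,Sa'\rangle$ is within $O(1/D)$ of both $\langle a,a'\rangle$ and $\omega\bar\omega'\langle a,a'\rangle$. Hence in all cases
$$|\langle a,a'\rangle|\lesssim n^{-11}.\tag{17}$$

*Step 2: packets.* For each cell, choose an orthonormal basis $(y_i)$ of $\mathbb C^q$ such that the sequences $g^cy_i$ are orthogonal. Put $\sigma_i=\|g^cy_i\|$, and keep only the indices with $\sigma_i\ge1/n$. The discarded energy is at most $1/n$. Thus the numbers $\alpha_i=\sigma_i/(\sum_i\sigma_i^2)^{1/2}$, formed from the kept indices, satisfy
$$\sum_i\alpha_i^2=1,\qquad\sum_i\alpha_i\sigma_i\ge\gamma/\sqrt2.$$
Let $R=n^{1/10}$, and define
$$\rho(G)=R\,\frac G{|G|}\,\mathbf 1\{|G|^2>\log R\}.$$
For a standard circular Gaussian $G$, we have $\mathbb E|\rho(G)|=1$ and $\overline{\rho(G)}G\ge\sqrt{\log R}\,|\rho(G)|$.

Give cell $c$ the period $\Delta_c=\lceil R^2\tau\rceil$ and a uniformly random offset modulo $\Delta_c$. The offsets are independent of each other and of the closed loop. Extend $\nu$ independently to times $t\le0$. For each integer $s$ congruent to the offset, define
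$$G_{c,s,i}=\sigma_i^{-1}\sum_{t\ge0}(g_t^cy_i)^*\nu_{s+t},\qquad f^{c,s}=\Delta_c\,\Xi^c\sum_i\alpha_i\rho(G_{c,s,i})y_i\in\mathcal K.$$
We call $f^{c,s}$ a *packet*. Its value at time $t\ge s$ is $f^{c,s}_{t-s}$, and it is *current* while $0\le t-s<\Delta_c$.

By (16), at any time the values of all older packets of one cell have total norm at most
$$\sum_{i\ge1}\Delta_cR\sup_{r\ge i\Delta_c}|\Xi^c_r|\lesssim\frac{R\tau\log n}{\Delta_c}\lesssim1.\tag{18}$$

*Step 3: concentration at a fixed time.* Let $f^{c,s}$ be current at time $t$, and let $r=t-s$. Define
$$Z_c(t)=\Delta_c\sum_i|\rho(G_{c,s,i})|\Big(\frac{\theta(r)}\tau\alpha_i^2I+\frac\tau{\theta(r)}\Xi_r^cy_iy_i^*(\Xi_r^c)^*\Big).$$
The arithmetic–geometric mean inequality gives
$$|y^*f_r^{c,s}|\le y^*Z_c(t)y.\tag{19}$$
By (16), $|Z_c(t)|\lesssim R^3\log^2n$. The age $r$ is uniformly distributed, so (12) on dyadic intervals gives
$$y^*\mathbb EZ_c(t)\,y\le\sum_{r\ge0}\Big(\frac{\theta(r)}\tau+\frac\tau{\theta(r)}|y^*\Xi_r^c|^2\Big)\lesssim1.$$

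Given the offsets, the current packets involve at most $n^2$ jointly circular standard Gaussians. They are independent within each cell. By (17) and $\sigma_i\ge1/n$, their other correlations are $O(n^{-9})$. Their covariance is therefore within $O(n^{-7})$ of the identity in Frobenius norm. The Gaussian relative entropy formula and Pinsker's inequality show that their law is within $O(n^{-7})$ of the product law in total variation.

Under the product law, the matrices $Z_c(t)$ are independent. Fact B applies, and $N/(R^3\log^2n)\ge n^{1/5}/\log^2n$. Hence there is an absolute constant $c_3$ such that, for any fixed time $t$ and any fixed subset $\mathcal C$ of the $N$ cells,
$$\mathbb P\Big(\Big|\sum_{c\in\mathcal C}Z_c(t)\Big|>c_3N\Big)\lesssim n^{-7}.\tag{20}$$

*Step 4: deleting packets.* Order the cells by decreasing $\tau$, breaking ties arbitrarily. For a packet $f^{c,s}$, put $\delta=\lceil\tau/n^5\rceil$ and consider the grid
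$$\{s+i\delta:\ 0\le i\le\lceil\Delta_c/\delta\rceil\}.$$
It has at most $n^6$ points. Test whether $|\sum_{c'\text{ before }c}Z_{c'}(t')|\le c_3N$ at every grid point $t'$.

Set $\chi_{c,s}=1$ if this test succeeds both for $\nu$ and for the sequence obtained by reversing the sign of every $\nu_t$ with $t\ge s$. Otherwise set $\chi_{c,s}=0$. Then $\chi_{c,s}f^{c,s}$ is odd under this reversal. The reversal preserves the law of $\nu$, so (20) gives, conditionally on the offset of $c$,
$$\mathbb P(\chi_{c,s}=0)\lesssim1/n.\tag{21}$$

We claim that surely, for all $t$ and $y$,
$$\sum_c\sum_{s\le t}\chi_{c,s}|y^*f_{t-s}^{c,s}|\lesssim N.\tag{22}$$
By (18), only current packets need attention. Let $c$ be the last cell whose current packet is kept, if there is one. That packet contributes $O(R^3\log^2n)\lesssim N$.

The current packet $f$ of an earlier cell $c'$ is current for at least $\delta$ steps. It is therefore also current at some grid point $t'$ of the packet of $c$ with $|t'-t|\le\delta-1\le\tau'/n^5$. At most two grid points qualify. By (12), the modulus of $y^*f$ changes between times $t$ and $t'$ by at most
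$$\sqrt{\delta-1}\,\|(S-\omega')f\|\lesssim\sqrt{\frac{\tau'}{n^5}}\cdot\frac{R^3\tau'}{D'\sqrt{\tau'}}\le R^3n^{-1/2}\le1.$$
By (19) and the successful test, the earlier cells contribute at most $2c_3N+O(N)$. This proves (22).

*Step 5: conclusion.* For $s\ge1$, apply (3) to the bounded element $\chi_{c,s}f^{c,s}$. Take expectations conditionally on the offset of $c$. The term $I_s$ vanishes by oddness under the reversal. By (21), the remaining term is
$$\Delta_c\sum_i\alpha_i\sigma_i\,\mathbb E\big[\chi_{c,s}\overline{\rho(G_{c,s,i})}G_{c,s,i}\big]\ge\Delta_c\frac\gamma{\sqrt2}\sqrt{\log R}\,\big(1-O(R/n)\big).$$

Sum over all packets with $1\le s\le T$. Each cell has at least $T/\Delta_c-1$ of them. By (22) and the exponential decay of elements of $\mathcal K$, the sum of the left-hand sides of (3) has expected modulus $O(NT)$, plus a term independent of $T$. Dividing by $NT$ and letting $T\to\infty$ gives $\gamma\sqrt{\log R}\lesssim1$. ∎

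### 5.5 Proof of Theorem 2(i)

Divide the cells into three classes.

1. *Cells with $\|g^c\|^2\le c_0k_c/\log n$.* Their total energy is $O(n/\log n)$, by Lemma 3.

2. *Other cells with $k_c>\log^2n$.* There are $O(n/\log^2n)$ of them. Each has energy $O(\log n)$ by Lemma 4, so their total is $O(n/\log n)$.

3. *The remaining cells.* Split them by the residue of $j$ modulo $\lceil24\log n\rceil$. In each residue class, a maximal separated family has fewer than $N$ members, by Lemma 5. Every other cell of that class lies in the group centred at one of these members. By Lemma 4, the total energy is $O(\sqrt n\log^2n)$.

Lemma 3 now gives $J\lesssim n/\log n$, which is (6). Lemma 1(ii) completes the proof. ∎

## 6 Case study: a bank of unstable oscillators

We now prove Theorem 2(ii). Let $n=2N+1$; for even $n$, add a decoupled, stable, noise-free state. Put
$$T=3^N,\qquad\varrho=2^{1/T},\qquad\vartheta_j=2\pi3^{j-1}/T,\qquad\lambda_j=\varrho e^{i\vartheta_j}\quad(1\le j\le N).$$
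Identify $\mathbb R^2$ with $\mathbb C$. With a real input $u$, consider
$$x^0_{t+1}=u_t,\qquad x^j_{t+1}=\lambda_jx^j_t+u_t+w^j_{1,t},\qquad y^j_t=x^j_t+w^j_{2,t},\qquad z_t=x^0_t.$$
The real and imaginary parts of the noises are independent standard Gaussians. The eigenvalues $0,\lambda_j,\bar\lambda_j$ are distinct, and the input acts on every mode. Every unstable mode is measured and excited by noise. Thus Assumption 1 holds with the prescribed initial law.

The Kalman filter decouples. By rotational symmetry,
$$d^j_{t+1}=\lambda_jd^j_t+(u_t-\bar u_t)+\beta e^{i\vartheta_j}\nu^j_{t+1},$$
with the same $\beta>0$ for all $j$. Also, $z_0=\bar z_0$ and $z_{t+1}-\bar z_{t+1}=u_t-\bar u_t$.

**Linear interfaces.** Start the noise-free deviation from a column of $\Lambda$, so that $|d_0^j|=\beta$ for one $j$. Keeping this mode bounded requires
$$d_0^j+\sum_{t\ge0}\lambda_j^{-t-1}(u_t-\bar u_t)=0.$$
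By Cauchy–Schwarz, the output energy is at least $\beta^2(\varrho^2-1)$. Summing over the $2N$ columns gives
$$\varepsilon_{\rm LQ}^2=J\ge2N\beta^2(\varrho^2-1).\tag{23}$$

**A nonlinear interface.** At each multiple $s$ of $T$, put $a_j=\lambda_jd_s^j$ and $M=\max_j|a_j|$. For $0\le t<T$, apply
$$u_{s+t}=\bar u_{s+t}-\frac{2M\varrho^t}T\prod_{j=1}^N\Big(1+\frac{\operatorname{Re}(a_je^{i\vartheta_jt})}M\Big),\tag{24}$$
with no correction if $M=0$.

The sums $\sum_j\epsilon_j3^{j-1}$ with $\epsilon_j\in\{-1,0,1\}$ are distinct modulo $T$. The discrete Fourier coefficient of the product in (24) at frequency $\vartheta_j$ is therefore $a_j/(2M)$. Hence
$$\sum_{t<T}\lambda_j^{-t}(u_{s+t}-\bar u_{s+t})=-a_j,$$
so the correction cancels all $N$ deviations present at time $s$.

Only new innovations remain in $d^j_{s+T}$. These variables are independent circular Gaussians with
$$\mathbb E|d^j_{s+T}|^2=2\beta^2\sum_{t<T}\varrho^{2t}=\frac{6\beta^2}{\varrho^2-1}.$$
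In particular, the interface is admissible.

The product in (24) is non-negative. Given the moduli $|a_j|$, the phases are independent and uniform, so its conditional mean is one. The maximum of $N$ independent unit exponential variables has mean at most $1+\log N$. Since $\varrho^{t+1}\le2$, we obtain at every time
$$\mathbb E|u_{s+t}-\bar u_{s+t}|=\frac{2\varrho^t}T\,\mathbb EM\le\frac{4\beta}T\sqrt{\frac{6(1+\log N)}{\varrho^2-1}}.$$
Combining this with (23) and $T(\varrho^2-1)\ge2\log2$ gives
$$0<\varepsilon(\mathcal F)\le5\sqrt{\frac{1+\log N}N}\;\varepsilon_{\rm LQ}.$$
Since $\varepsilon_{\rm lin}\ge\sqrt{2/\pi}\,\varepsilon_{\rm LQ}$, Theorem 2(ii) follows. ∎

**Remark.** Interface (24) concentrates its effort at the instants when the modes are in phase, so that one action corrects all of them. The time constants of this model grow exponentially with $n$. The example establishes the worst-case order and is not meant to describe a typical plant.

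## 7 Conclusions and future work

Under Assumption 1, polynomial corrections to the observer-based interface of [1] approach the best precision of any admissible interface. Their advantage over linear interfaces is at most of order $\sqrt{n/\log n}$, and some models attain this order.

We have not bounded the degree or memory that the corrections require, and the constants in Theorem 2 are not optimised. Efficient computation of near-optimal corrections remains open, as does the corresponding question for non-Gaussian noise.
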